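\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm}

\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\Chow}{\operatorname{Chow}}
\newcommand{\dz}[1]{\langle #1\rangle}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{Halfspaces from Few Features at a Time:
Optimal Perceptron Weights and a Threshold for
Higher-Order Chow Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A linear classifier on the Boolean cube can require superexponential weights,
and its degree-one correlations determine it to error $\epsilon$ only when they
are known to superpolynomial precision. We ask how far interactions among $k$
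features remove these obstacles. We construct halfspaces on $n$ variables for
which every perceptron of order $k\le cn$ has weight $(n/k)^{\Omega(n)}$. The
worst-case weight is therefore $2^{\Theta(n\log n)}$ at every order
$k\le n^{1-\gamma}$, where the best previous lower bound was $2^{\Omega(n)}$
beyond order two. Conversely, we show that after fixing
$\log^{1+\gamma}(1/\epsilon)$ suitable features, every halfspace has hinge loss
$\epsilon$ under the uniform distribution with weights of norm
$(1/\epsilon)^{O(1/\gamma)}$. Together these results locate the order at which
Chow's theorem becomes polynomially stable: it is $\log^{1+o(1)}(1/\epsilon)$,
and at every order up to $\log^{1-\gamma}(1/\epsilon)$ the required precision is
$\epsilon^{\Theta(\log\log(1/\epsilon))}$. The same threshold governs the size of
majority votes of $k$-feature classifiers, the edge available to smooth boosting,
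and the cost of checking a linear classifier from partially observed examples.
\end{abstract}

\section{Introduction}
Many learning methods handle only a few features at a time. Examples are
perceptrons of bounded order \cite{mp}, boosted shallow trees, ensembles built on
subsets of the features \cite{ho}, and learners with a restricted focus of
attention \cite{bd,bdjks}. In principle one feature at a time is enough for a
linear classifier, since a halfspace is a weighted vote of single features and is
determined by its mean and its correlations with them \cite{chow}. Quantitatively,
both facts are fragile. The weights may have to be as large as
$2^{\Omega(n\log n)}$ \cite{hastad}, and the correlations may have to be known to
a precision that is superpolynomial in the target error \cite{ddfs}. The second
phenomenon is a recognized barrier for robust learning by moment matching
\cite{cksv}. The natural remedy is to use interactions of order $k>1$, and we
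determine how large $k$ must be for this to work. For exact representation, we
show that no order below $n^{1-\gamma}$ improves the worst-case weight by more
than a constant factor in the exponent. This closes the gap between Sherstov's
lower bound \cite{sher13,sher21} and the classical upper bound \cite{mtt}
throughout that range. For approximation to error $\epsilon$, we show that order
$o(\log(1/\epsilon))$ always leaves a superpolynomial cost, while order
$\log^{1+\gamma}(1/\epsilon)$ removes it in every dimension. We then apply both
bounds to voting, boosting and checking.

\section{Background and Motivation}
We first recall what is known about weights and about Chow parameters. A
\emph{halfspace} is a function $f(x)=\sign(w\cdot x-w_0)$ on $\{-1,1\}^n$, and we
always choose $w,w_0$ so that $w\cdot x\ne w_0$ on the cube. Unless stated
otherwise, probabilities and $L_2$ norms of functions refer to the uniform
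distribution. Logarithms are to base two, and $c,C,\epsilon_0$ denote positive
absolute constants.

\subsection{Weights of Perceptrons}
A perceptron of order $k$ for $f$ is a polynomial of degree at most $k$ with the
same sign as $f$. Define
\[
W_k(f):=\min\Big\{\max_x|P(x)|:\ \deg P\le k,\ f(x)P(x)\ge1\text{ for all }x\Big\}.
\]
This is a lower bound on the sum of the absolute coefficients of any integer
perceptron of order $k$, whether inputs are coded as $\pm1$ or as $0/1$. At order
one the worst case is classical; see also \cite{av}.

\begin{proposition}[Muroga, Toda and Takasu \cite{mtt}; H{\aa}stad \cite{hastad}]
\label{prop:one}
Every halfspace on $n$ variables has $W_1(f)\le2^{O(n\log n)}$, and some halfspace
has $W_1(f)\ge2^{\Omega(n\log n)}$.
\end{proposition}

For an odd halfspace the lower bound extends to order two, by taking the odd part
of $P$. Higher orders can help a great deal. Beigel \cite{beigel} proved the bound
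$2^{\Omega(n/k^2)}$ for a decision list, and the fact that the weights of decision
lists do fall rapidly with $k$ underlies attribute-efficient learning algorithms
\cite{ks,stt}. Podolskii \cite{pod} extended Beigel's bound to targets of higher
degree. For halfspaces, the strongest bound we know at any order $k\ge3$ is due to
Sherstov \cite{sher13,sher21}: some halfspace has $W_k(f)\ge2^{\Omega(n)}$ for all
$k\le cn$.

\subsection{Chow Parameters}
The Chow parameters of order $k$ of a function are its Fourier coefficients of
degree at most $k$. As in \cite{dk}, we compare them in Euclidean distance:
\[
\Chow_k(f,g):=\max\{\E[(f-g)P]:\ \deg P\le k,\ \|P\|_2\le1\}.
\]
Let $\delta_k(\epsilon)$ be the infimum of $\Chow_k(f,g)$ over all dimensions $n$,
all halfspaces $f$, and all $g:\{-1,1\}^n\to[-1,1]$ with $\E|f-g|\ge\epsilon$. This
is the precision to which a predictor must match the moments of a halfspace before
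it is guaranteed to be accurate. It is nondecreasing in $k$. Following
\cite{bdjks,goldberg,servedio,os}, the best bounds are these.

\begin{proposition}[De, Diakonikolas, Feldman and Servedio \cite{ddfs}]
\label{prop:chow}
\[
\epsilon^{O(\log^2(1/\epsilon))}\le\delta_1(\epsilon)\le
\epsilon^{\Omega(\log\log(1/\epsilon))}.
\]
\end{proposition}

Diakonikolas and Kane \cite{dk} study order $k$ for targets that are themselves
thresholds of degree $k$. Here the target stays linear and only the order grows.

\subsection{Motivation}
The negative half of Proposition \ref{prop:chow} comes from H{\aa}stad's bound
with $n\approx\log(1/\epsilon)$. Under this substitution a weight of $2^{O(n)}$ is
polynomial in $1/\epsilon$, whereas a weight of $2^{\omega(n)}$ is not. The factor
$\log n$ separating Sherstov's bound from Proposition \ref{prop:one} therefore has
a qualitative meaning. The bounds above leave open whether order three already
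gives polynomial precision. In the other direction, the standard decomposition of
a halfspace into a head and a regular tail \cite{servedio} sets aside
$\tilde O(1/\epsilon^2)$ coordinates. Our aim is to find where, between these
extremes, the transition occurs.

\section{Theory}
We prove two theorems. The first gives a halfspace whose weights remain
superexponential at every sublinear order. The second shows that a small set of
coordinates accounts for the whole superpolynomial cost. Their proofs are in the
Appendix. From now on $0<\epsilon\le\epsilon_0$ and
\[
L:=\lceil\log(8/\epsilon)\rceil .
\]

\begin{theorem}[Weight Bound]\label{thm:weight}
For all integers $n,k$ with $1\le k\le cn$ there is a halfspace $f$ on $n$
variables with
\[
W_k(f)\ge\Big(\frac{n}{320k}\Big)^{n/1280}.
\]
Hence, for fixed $\gamma>0$ and all $k\le n^{1-\gamma}$, the maximum of $W_k(f)$
over halfspaces is $2^{\Theta(n\log n)}$.
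\end{theorem}

\begin{theorem}[Margin Bound]\label{thm:margin}
Let $1\le k\le L^2$ and put
\[
K:=2^{\,CL\log L/\log(1+\lceil k/L\rceil)}.
\]
For every $n$ and every halfspace $f$ on $n$ variables there are a set $H$ of
fewer than $k$ coordinates and a function
\[
P(x)=u_0(x_H)+\sum_{j\in[n]\setminus H}u_j(x_H)\,x_j
\]
such that $\|u(x_H)\|_2\le K$ for every $x_H$, and $\E(1-fP)_+\le\epsilon/4$.
\end{theorem}

For $k\le c(L-4)$, write $W$ for the bound of Theorem \ref{thm:weight} at
$n=L-4$.

\begin{corollary}[to both bounds]\label{cor:chow}
We have $\delta_k(\epsilon)\ge\epsilon/(2K)$ for $k\le L^2$, and
$\delta_k(\epsilon)\le1/W$ for $k\le c(L-4)$. In particular, for fixed
$\gamma\in(0,1]$ and $\epsilon\to0$:
\begin{enumerate}
\item[(i)] if $1\le k\le L^{1-\gamma}$, then
$\delta_k(\epsilon)=\epsilon^{\Theta(\log\log(1/\epsilon))}$;
\item[(ii)] if $k=o(L)$, then $\delta_k(\epsilon)=\epsilon^{\omega(1)}$;
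\item[(iii)] if $k\ge L^{1+\gamma}$, then
$\delta_k(\epsilon)\ge\epsilon^{O(1/\gamma)}$.
\end{enumerate}
\end{corollary}

\noindent\emph{Comment on Corollary \ref{cor:chow}.} The case $k=1$ of (i) closes
the gap in Proposition \ref{prop:chow}. The main content is the dependence on $k$.
All the moments of order up to $L^{1-\gamma}$ improve on those of order one by at
most a constant factor in the exponent, and yet the moments of order
$L^{1+\gamma}$ give a polynomial bound.

\subsection{Discussion of Bounds}
The hard halfspace compares many integer linear forms lexicographically. A modular
construction of Sherstov \cite{sher13}, applied to $O(k)$ digits in base $q$,
forces a perceptron to grow by $q^{\Omega(k)}$ from one form to the next. Stored
separately, these digits would occupy $\Omega(k\log q)$ bits, and the resulting
bound would be only exponential in $n$. We instead let $q^2$ forms share their
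storage. Using an affine plane, a block of $2q^2$ bits can supply a digit to any
one of the forms, so each form costs only $O(k)$ bits. Sharing is possible because
a polynomial of degree $k$ remains large, up to a factor $2^{O(k)}$, after all but
$k$ suitably chosen blocks have been cleared.

For Theorem \ref{thm:margin} we show that the weights outside $H$ lie near the
span of an integer lattice of small covolume. Cramer's rule then costs a factor
$L^{O(1)}$ for each dimension of that lattice. In general the dimension can be of
order $L$. The main step shows that setting aside $tL$ coordinates reduces it to
$O(L/\log t)$, with a corresponding reduction in the covolume.

Three limitations should be noted. We do not decide whether $\delta_k$ is
polynomial for $k$ between $\Omega(L)$ and $L^{1+o(1)}$. The function $g$ in our
negative result is bounded but need not be a halfspace, as in Proposition
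\ref{prop:chow}. Finally, $H$ depends on $f$, and we do not give an algorithm for
finding it when $f$ is unknown.

\section{Consequences for Learning from Few Features}
Call a function $\{-1,1\}^n\to\{-1,1\}$ a \emph{$k$-feature classifier} if it
depends on at most $k$ coordinates. Call a distribution $\mu$ on the cube
\emph{$\epsilon$-smooth} if $\mu(x)\le2^{-n}/\epsilon$ for all $x$. A
\emph{checker} knows $f$ and receives independent examples $(x,y)$, with $x$
uniform and $y\in\{-1,1\}$ possibly random given $x$. From each example it sees
$y$ and $k$ coordinates of its choice. It must distinguish $\Pr[y\ne f(x)]=0$ from
$\Pr[y\ne f(x)]\ge\epsilon/2$ with success probability $2/3$.

\begin{theorem}[Voting, Boosting and Checking]\label{thm:apps}
For $k\le L^2$ and every halfspace $f$ on $n$ variables:
\begin{enumerate}
\item[(a)] an unweighted majority of an odd number $O(n^2K^2L)$ of $k$-feature
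classifiers has error at most $\epsilon$;
\item[(b)] under every $\epsilon$-smooth $\mu$, some $k$-feature classifier $h$
has edge $\E_\mu[fh]\ge1/(2(n+1)K)$;
\item[(c)] there is a checker that uses $O(nK^2/\epsilon^2)$ examples.
\end{enumerate}
For $k\le c(L-4)$ there is a halfspace on $L-4$ variables for which the majority
in (a) needs at least $W$ voters, the best edge in (b) can be at most
$\epsilon^{-1/2}/W$, and every checker needs $\Omega(W)$ examples.
\end{theorem}

\begin{proof}
Take $P$ from Theorem \ref{thm:margin}. It is a sum of $m\le n+1$ terms
$P_j=u_j(x_H)x_j$, where $x_0=1$. Each term depends on at most $k$ coordinates,
and $\sum_jP_j^2\le K^2$ pointwise.

For (a), draw $j$ uniformly and $U$ uniformly from $[-1,1]$. The voter
$\sign(P_j(x)/K-U)$ has mean $P(x)/(mK)$. By Markov's inequality, $fP\ge1/2$
outside a set of measure $\epsilon/2$. At each point where $fP\ge1/2$, Hoeffding's
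inequality shows that a majority of $O(m^2K^2L)$ independent voters errs with
probability at most $\epsilon/2$. Some realization therefore has error at most
$\epsilon$.

For (b), smoothness gives $\E_\mu[fP]\ge3/4$, so some $P_j/K$ has edge at least
$3/(4m)$. This function is an average of the voters just defined.

For (c), let $g(x)=\E[y\mid x]$. With $j$ uniform, the statistic $myP_j(x)$ has
mean $\E[gP]$ and second moment at most $mK^2$. In the first case its mean is the
known number $\E[fP]$. In the second case $\E|f-g|\ge\epsilon$, and by
\eqref{eq:hinge} the mean is smaller by at least $\epsilon/2$. Chebyshev's
inequality gives the claim.

For the converses take $f$ from Theorem \ref{thm:weight} with $n=L-4$, so that
$2^{-n}>\epsilon$. A majority with error at most $\epsilon$ is then correct
everywhere. The sum $P$ of its votes has degree at most $k$ and satisfies
$fP\ge1$, so there are at least $W$ voters. Every distribution on this cube is
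$\epsilon$-smooth, and the one in \eqref{eq:dual} gives the bound on the edge.
Lastly, take $g$ from Section \ref{sec:cor}. Replacing the conditional mean $f$ by
$g$ changes the probability of any event observable on one example by at most
$\Chow_k(f,g)\le1/W$. Coupling the examples one at a time shows that a checker
needs at least $W/3$ of them.
\end{proof}

\noindent\emph{Comments on Theorem \ref{thm:apps}.} All three costs are polynomial
in $n$ and $1/\epsilon$ when $k\ge L^{1+\gamma}$, and none is when $k=o(L)$. The
converses use only polynomial degree. They therefore also hold for decision trees
of depth $k$, and for checkers that choose coordinates adaptively within an
example.

\section{Conclusions and Future Work}
We determined the worst-case weight of a halfspace, up to a constant in the
exponent, at every order up to $n^{1-\gamma}$. We also showed that
$\log^{1+o(1)}(1/\epsilon)$ is the order at which moments begin to determine a
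halfspace with polynomial precision.

It remains to decide whether order $O(\log(1/\epsilon))$ suffices, and whether
$W_k(f)\le(2n/k)^{O(n)}$ for every halfspace. It would also be useful to find the
set $H$ efficiently from partially observed examples, since this is the main step
between our checker and a learner that sees equally few features.

\appendix
\section{Proofs of Bounds}
We begin with two elementary lemmas. For a real number $y$, let $\dz{y}$ be its
distance to the nearest integer. For a subset of $\R$, $|\cdot|$ denotes Lebesgue
measure. A function on $\{0,\dots,q-1\}^a$ has \emph{order} $d$ if it is a sum of
functions that each depend on at most $d$ coordinates.

\begin{lemma}\label{lem:basic}
Let $G$ have order $d$ on $\{0,\dots,q-1\}^a$.
\begin{enumerate}
\item[(a)] Let $b$ be the maximum of $|G|$ over points with at most $d$ nonzero
coordinates. Then $G=\sum_{|I|\le d}G_I$, where $G_I$ depends only on the
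coordinates in $I$ and $\sum_I\|G_I\|_\infty\le3^ab$.
\item[(b)] $\|G\|_\infty^2\le2^aq^d\,\E G^2$.
\end{enumerate}
Moreover:
\begin{enumerate}
\item[(c)] If $p$ is a univariate polynomial of degree at most $k$, and $|p|\le b$
on $\{0,\dots,m\}$ with $m\ge k\ge1$, then $|p'|\le11^kb$ on $[0,m]$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), put $G_I(t)=\sum_{J\subseteq I}(-1)^{|I\setminus J|}G(t_J)$, where $t_J$
is $t$ with the coordinates outside $J$ set to zero. These functions sum to $G$,
vanish when $|I|>d$, and otherwise have size at most $2^{|I|}b$.

For (b), use the orthogonal decomposition $G=\sum_{|I|\le d}G^I$ on the product
space. Since $G^I$ depends on at most $d$ coordinates,
$\|G^I\|_\infty\le q^{d/2}\|G^I\|_2$. Now apply the Cauchy--Schwarz inequality.

For (c), interpolate at $k+1$ consecutive integers. On the interval they span,
Lagrange's formula gives $|p|\le b\sum_ik^k/(i!(k-i)!)\le(2e)^kb$. Markov's
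inequality for polynomials then gives $|p'|\le2k(2e)^kb\le11^kb$. Such intervals
cover $[0,m]$.
\end{proof}

The second lemma says that shrinking a Bohr set has a cost controlled by its
measure, regardless of the number of frequencies. Counting residue classes by
adding a dilate is a device from additive combinatorics; see for example
\cite{gmt}.

\begin{lemma}[Squaring]\label{lem:square}
For a real vector $v$ and an integer $s\ge1$, let
\[
B_s(v):=\Big\{\theta\in\R:\ |\theta|\le\tfrac1{8s}\text{ and }
\dz{\theta v_j}\le\tfrac1{8s}\text{ for all }j\Big\}.
\]
Then $|B_{s^2}(v)|\ge|B_s(v)|^2$.
\end{lemma}

\begin{proof}
Write $B=B_s(v)$ and $M=2s$, and let $p(\theta)$ be the integer vector nearest to
$\theta v$. Partition $B$ according to $p(\theta)$ modulo $M$, and let
$\theta_1,\dots,\theta_\nu$ represent the nonempty classes. For $\theta\in B$ we
have $|\theta_i+M\theta|\le3/8$, and $(\theta_i+M\theta)v$ is within $3/8$ of
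$p(\theta_i)+Mp(\theta)$ in every coordinate. Thus $p\equiv p(\theta_i)$ modulo
$M$ on $\theta_i+MB$. These $\nu$ sets are consequently disjoint subsets of
$[-1/2,1/2]$, and $\nu M|B|\le1$.

Some class, say the $i$th, therefore has measure at least $M|B|^2$. For $\theta$
in this class, $(p(\theta)-p(\theta_i))/M$ is an integer vector. Since
$2/(8sM)=1/(8s^2)$, it follows that $(\theta-\theta_i)/M\in B_{s^2}(v)$. These
points form a set of measure at least $|B|^2$.
\end{proof}

\subsection{Proof of Weight Bound}
We code inputs as $0/1$, which does not affect $W_k$. Growth from level to level
is the method of Beigel \cite{beigel}, and symmetrization is due to Minsky and
Papert \cite{mp}. Random multipliers modulo $M$, together with the elimination of
a symmetrized carry, follow Sherstov \cite{sher13}. Disjoint representations of a
single coordinate are familiar from batch codes \cite{ikos}.

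Let $q$ be a prime larger than a suitable absolute constant. Put $a=10k$, and
choose a prime $M$ with $q^{2k}<M\le2q^{2k}$.

\paragraph{Multipliers.}
Put $\tau=2\cdot4^aq^{-2k}$. We claim that there are
$z_1,\dots,z_{2a}\in\{0,\dots,M-1\}$ with the following property. For every
$J\subseteq[2a]$ with $|J|\ge8k$ and every residue $s$, independent uniform digits
$t_i\in\{0,\dots,q-1\}$ satisfy
\begin{equation}\label{eq:unif}
\Big|M\Pr\Big[\sum_{i\in J}z_it_i\equiv s\ (\mathrm{mod}\ M)\Big]-1\Big|\le\tau .
\end{equation}
By Fourier inversion the left side is at most
$\sum_{h=1}^{M-1}\prod_{i\in J}|\phi(hz_i)|$, where
$\phi(y)=q^{-1}\sum_{t=0}^{q-1}e^{2\pi\mathrm{i}yt/M}$. Draw the $z_i$
independently and uniformly. Since $M>q$ is prime, $\E|\phi(hz_i)|^2=1/q$. The sum
of these bounds over all $J$ therefore has expectation at most
$4^aMq^{-4k}\le\tau$, which proves the claim. For large $q$ we also have
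\begin{equation}\label{eq:tau}
8\tau\,6^aq^k=16\cdot24^{10k}q^{-k}\le1 .
\end{equation}

\paragraph{Blocks.}
Number the points of the plane $\F_q^2$ by $1,\dots,q^2$. A \emph{block} has one
bit $\zeta_v$ for each point $v$ and one bit $\xi_\ell$ for each of the $q^2$
nonvertical lines $\ell$. Its \emph{value} is the vector
\[
\Phi(\xi,\zeta):=\sum_\ell\xi_\ell\mathbf 1_\ell-\sum_v\zeta_v\mathbf e_v
\in\Z^{q^2},
\]
where $\mathbf 1_\ell$ is the indicator vector of $\ell$. For a line $\ell$
through $v$, call the set of bits
$\{\xi_\ell\}\cup\{\zeta_{v'}:v'\in\ell,\ v'\ne v\}$ a \emph{$v$-atom}. Switching
on exactly these bits gives the value $\mathbf e_v$. There are $q$ such atoms for
each $v$. They are pairwise disjoint, because two lines through $v$ have no other
point in common. A union of $t$ of them thus has value $t\mathbf e_v$.

\paragraph{The halfspace.}
Take $2a$ \emph{digit blocks}, with multipliers $z_1,\dots,z_{2a}$, and $2a$
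\emph{carry blocks}, each with multiplier $-M$. This uses $n_0=80kq^2$ bits. Let
$S(x)\in\Z^{q^2}$ be the sum over all blocks of multiplier times value. Let $f(x)$
be the sign of the last nonzero coordinate of $S(x)$, with $f(x)=1$ if $S(x)=0$.
This is a halfspace, since $f=\sign(\frac12+\sum_vb^vS_v)$ for large enough $b$.

Suppose that $\deg P\le k$ and $fP\ge1$. Let $X_j$ be the set of inputs in which
every block is either zero or a union of $v$-atoms for a single $v\le j$, where
$v$ may vary between blocks. On $X_j$ we have $S_v=0$ for all $v>j$. Put
$m_j=\max_{X_j}|P|$. Since $X_0=\{0\}$, we have $m_0\ge1$. We will prove that
\begin{equation}\label{eq:growth}
m_j\ge q^{k/2}\,m_{j-1}\qquad(1\le j\le q^2).
\end{equation}

\paragraph{Clearing the blocks.}
Take a maximizer of $|P|$ in $X_{j-1}$, and either keep or clear each of its $4a$
blocks. All the resulting inputs lie in $X_{j-1}$, and $P$ has order $k$ as a
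function of these $4a$ binary choices. By Lemma \ref{lem:basic}(a), there is
$x^*\in X_{j-1}$ with at most $k$ nonzero blocks and
\begin{equation}\label{eq:clear}
|P(x^*)|\ge3^{-4a}m_{j-1}.
\end{equation}
Select $a$ digit blocks and $a$ carry blocks that are zero in $x^*$. From here on,
$z$ denotes the vector of multipliers of the selected digit blocks.

\paragraph{Eliminating the carry.}
Given $t\in\{0,\dots,q-1\}^a$ and $u\in\{0,\dots,aq\}$, modify $x^*$ as follows.
In the $i$th selected digit block, switch on the first $t_i$ of the $j$-atoms, in
some fixed order. Among the $aq$ $j$-atoms of the selected carry blocks, switch on
a uniformly random set of $u$. The resulting input lies in $X_j$ and has
$S_j=z\cdot t-Mu$. Let $p(t,u)$ be the expected value of $P$ on it. Then
$|p(t,u)|\le m_j$, and $p(t,u)$ has the sign of $z\cdot t-Mu$ whenever this number
is nonzero.

Any $d$ given carry atoms are all on with probability
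$\binom ud/\binom{aq}d$. Expanding $P$ into monomials therefore writes $p$ as a
sum of terms $g(t_I)u^d$ with $|I|+d\le k$. This extends $p$ to real $u$, and
shows that
\[
F(t):=p(t,\,z\cdot t/M)
\]
has order $k$. Note that $F(0)=P(x^*)$.

Let $T_\pm=\{t:z\cdot t\equiv\pm1\pmod M\}$ and $\beta=11^km_j/M$. For
$t\in T_\pm$, the number $z\cdot t/M\in[0,aq]$ is at distance $1/M$ from an integer
$u\in[0,aq]$ at which $\pm p(t,u)>0$. By Lemma \ref{lem:basic}(c),
\begin{equation}\label{eq:onesided}
F\ge-\beta\ \text{ on }T_+,\qquad F\le\beta\ \text{ on }T_-.
\end{equation}

\paragraph{Bounding $F$ everywhere.}
Put $A=\|F\|_\infty$. We claim that $A\le2^{a+1}q^k\beta$, and we may assume
$A\ge\beta$. If $G$ has order $2k$, decompose it by Lemma \ref{lem:basic}(a). For
each term $G_I$, condition on $t_I$ and apply \eqref{eq:unif} to the remaining
digits, of which there are at least $8k$. This gives
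\[
\big|\E[M\mathbf 1_{T_\pm}G]-\E G\big|\le\tau3^a\|G\|_\infty .
\]
Apply this to $G_+=(\beta+F)(A-F)$ and $G_-=(\beta-F)(A+F)$. Both have order $2k$
and absolute value at most $4A^2$. By \eqref{eq:onesided}, $G_\pm\ge0$ on $T_\pm$.
Since $G_++G_-=2\beta A-2F^2$, we obtain
\[
\frac{A^2}{2^aq^k}\le\E F^2\le\beta A+4\tau3^aA^2,
\]
where the first inequality is Lemma \ref{lem:basic}(b). By \eqref{eq:tau} the last
term is at most half of the left side, and the claim follows.

Combining the claim with \eqref{eq:clear} and $M>q^{2k}$ gives
\[
m_{j-1}\le3^{40k}\,2^{10k+1}\,11^k\,q^{-k}\,m_j .
\]
This implies \eqref{eq:growth} once $q$ exceeds an absolute constant. Hence
$W_k(f)\ge q^{kq^2/2}=q^{n_0/160}$.

Finally, given $k\le cn$, choose a prime $q$ between $\frac12\sqrt{n/(80k)}$ and
$\sqrt{n/(80k)}$, and add $n-n_0$ irrelevant variables. For small $c$ this prime
is large enough. Since $n_0\ge n/4$ and $q^2\ge n/(320k)$, the stated bound
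follows. The matching upper bound is Proposition \ref{prop:one}. \qed

\subsection{Proof of Margin Bound}
Put
\[
\eta=2^{-L},\qquad t=\lceil k/L\rceil\le L,\qquad
\lambda=\frac{L\log L}{\log(t+1)} .
\]
Note that $L=O(\lambda)$ and $\lambda\le L\log L$. By the choice of $\epsilon_0$
we may assume that $L$ is large. Rescale $(w,w_0)$ by the $\eta$-quantile of
$|w\cdot x-w_0|$, so that
\begin{equation}\label{eq:scale}
\Pr[|w\cdot x-w_0|<1]\le\eta\le\Pr[|w\cdot x-w_0|\le1].
\end{equation}

\begin{lemma}[Structure]\label{lem:structure}
There is a set $H$ with $|H|\le(t-1)L$ for which the following holds. Let
$N=[n]\setminus H$ and $v=w_N$. There is a lattice $\Lambda\subseteq\Z^N$ of rank
$r\le L$ such that
\[
L^r\le2^{O(\lambda)}\qquad\text{and}\qquad\sigma\det\Lambda\le2^{O(\lambda)},
\]
where $\sigma^2=1+\operatorname{dist}(v,\operatorname{span}\Lambda)^2$. Here
$\det\Lambda$ is the covolume of $\Lambda$ in its span, and equals $1$ if $r=0$.
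\end{lemma}

The first two steps of the proof use standard tools of Littlewood--Offord theory:
Fourier level sets \cite{esseen,halasz} and dissociated sets \cite{tv}.

\begin{proof}
\emph{Step 1: many multiples of $w$ are near integer vectors.} Let
\[
\Theta=\Big\{\theta\in[-\tfrac12,\tfrac12]:\ \sum_j\dz{\theta w_j}^2\le L\Big\}.
\]
The function
\[
y\longmapsto\int_{-1/2}^{1/2}(1-2|\theta|)\cos(\pi\theta y)\,d\theta
=\frac12\Big(\frac{\sin(\pi y/4)}{\pi y/4}\Big)^2
\]
is nonnegative, and is at least $0.4$ on $[-1,1]$. Take its expectation at
$y=w\cdot x-w_0$, and use \eqref{eq:scale} and $|\cos\pi y|\le e^{-4\dz y^2}$:
\[
0.4\eta\le\int_{-1/2}^{1/2}\prod_j|\cos(\pi\theta w_j)|\,d\theta
\le|\Theta|+e^{-4L}.
\]
Thus $|\Theta|\ge\eta/4$.

\emph{Step 2: choosing $H$.} Call $D\subseteq[n]$ \emph{dissociated} if
$|b\cdot w_D|>1$ for every nonzero $b\in\{-1,0,1\}^D$. For such a set, once the
coordinates outside $D$ are fixed, at most one choice of $x_D$ gives
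$|w\cdot x-w_0|\le1$. By \eqref{eq:scale}, $|D|\le L$.

Choose $D_1,\dots,D_t$ in turn, each a maximal dissociated subset, possibly empty,
of the coordinates not yet chosen. Every $\theta\in\Theta$ has
$\sum_{j\in D_i}\dz{\theta w_j}^2\le L/t$ for some $i$. One index $i$ therefore
works on a set $\Theta_1\subseteq\Theta$ of measure at least $\eta/(4t)$. Put
$H=D_1\cup\dots\cup D_{i-1}$ and $D=D_i$. Since $D$ is maximal in $N$, for each
$j\in N$ there is $b_j\in\{-1,0,1\}^D$ with
\begin{equation}\label{eq:span}
|w_j-b_j\cdot w_D|\le1 .
\end{equation}\emph{Step 3: a narrow Bohr set of large measure.} Let
$s=\lceil\sqrt{t+1}\,\rceil$, so that $2\le s\le2\sqrt t$. Write $\{y\}$ for the
representative of $y$ modulo $1$ in $[-1/2,1/2)$. Label each $\theta\in\Theta_1$
by the integer $\lfloor8s\theta\rfloor$ and the vector
$(\lfloor8s\{\theta w_j\}\rfloor)_{j\in D}$. By Cauchy--Schwarz, this vector has
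$\ell_1$ norm at most $8sL/\sqrt t+L\le17L$. The number of labels is thus at most
$(8s+1)2^L\binom{18L}{L}=2^{O(L)}$.

The difference of two points with the same label lies in $B_s(w_D)$, so
$|B_s(w_D)|\ge2^{-O(L)}$. Apply Lemma \ref{lem:square} $h$ times, where $h$ is
least with $s^{2^h}\ge L^4$. Since $2^h=O(\log L/\log(t+1))$, the set
$B=B_{L^4}(w_D)$ has measure at least $2^{-O(\lambda)}$.

We have $\int_{-1}^1|\Theta\cap(B+y)|\,dy=|\Theta||B|$. Some
$\Theta_2=\Theta\cap(B+y)$ therefore has measure at least $2^{-O(\lambda)}$. Fix
$\theta_0\in\Theta_2$ and put $\Theta'=\Theta_2-\theta_0$. By the triangle
inequality, every $\theta\in\Theta'$ satisfies
\begin{equation}\label{eq:prime}
|\theta|\le\frac1{4L^4},\qquad
\max_{j\in D}\dz{\theta w_j}\le\frac1{4L^4},\qquad
\sum_{j\in N}\dz{\theta w_j}^2\le4L .
\end{equation}

\emph{Step 4: the rank.} Let $p(\theta)\in\Z^N$ be nearest to $\theta v$, and let
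$\Lambda$ be the group generated by $p(\Theta')$. For $\theta\in\Theta'$ and
$j\in N$, \eqref{eq:span} and \eqref{eq:prime} give
\[
|\theta w_j-b_j\cdot p(\theta)_D|\le\frac{L+1}{4L^4}\le\rho:=\frac1{2L^3}.
\]
Hence $p(\theta)_j=b_j\cdot p(\theta)_D$, and $\Lambda$ has rank
$r\le|D|\le L$.

To improve this, take a prime $Q\in(L,2L]$. Choose
$\theta_1,\dots,\theta_r\in\Theta'$ whose images under $p$ form a basis of
$\Lambda/Q\Lambda\cong\F_Q^r$. For $\alpha\in\{0,\dots,Q-1\}^r$ consider the set
$\sum_i\alpha_i\theta_i+Q\Theta'$. Since $(r+1)Q\rho<1/2$, this set lies in
$[-1/2,1/2]$, and on it
\[
p\Big(\sum_i\alpha_i\theta_i+Q\theta\Big)
=\sum_i\alpha_ip(\theta_i)+Qp(\theta).
\]
The right side determines $\alpha$, so the $Q^r$ sets are disjoint. It follows
that $L^r\le1/|\Theta'|\le2^{O(\lambda)}$.

\emph{Step 5: the covolume.} Put $\tilde v=(v,1)$ and $R=\sqrt{5L}$, and identify
$\R^N$ with $\R^N\times\{0\}$. By \eqref{eq:prime},
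$\|p(\theta)-\theta\tilde v\|_2\le R$ on $\Theta'$. Any one value of $p$ is
therefore attained within an interval of length $2R/\|\tilde v\|_2$. Thus
$p(\Theta')$ has at least $|\Theta'|\,\|\tilde v\|_2/(2R)$ elements.

Orthogonal projection onto $\tilde v^\perp$ is injective on
$\operatorname{span}\Lambda$. It maps $\Lambda$ to a lattice of covolume
$\sigma\det\Lambda/\|\tilde v\|_2$, as one sees by computing in two ways the
volume spanned by $\tilde v$ and a basis of $\Lambda$. The projected points of
$p(\Theta')$ have norm at most $R$ and span this lattice, so its covering radius
is at most $rR/2$. Their Voronoi cells lie in an $r$-dimensional ball of radius
$(1+r/2)R$, whose volume is at most $((r+2)R)^r$. Comparing volumes gives
\[
\sigma\det\Lambda\le\frac{2R\,((r+2)R)^r}{|\Theta'|}\le2^{O(\lambda)},
\]
where the last inequality uses Step 4.
\end{proof}

We now construct $P$ by the linear programming argument of \cite{mtt}, carried out
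in $V=\operatorname{span}\Lambda$. Let $\Pi$ be the orthogonal projection onto
$V$. Put $v^\perp=v-\Pi v$, so that $\|v^\perp\|_2\le\sigma$. Call
$y\in\{-1,1\}^N$ \emph{typical} if $\|\Pi y\|_2\le L^2$ and
$|v^\perp\cdot y|\le L^2\sigma$. Hoeffding's inequality, applied to an orthonormal
basis of $V$ and to $v^\perp$, gives
\begin{equation}\label{eq:typical}
\Pr[y\text{ is not typical}]\le2(L+1)e^{-L^3/2}.
\end{equation}

Fix $x_H$. Consider the polyhedron of pairs $(\omega,\omega_0)\in V\times\R$ such
that
\begin{equation}\label{eq:lp}
f(x)\big(\omega\cdot y+\omega_0+v^\perp\cdot y\big)\ge\min\{1,|w\cdot x-w_0|\}
\end{equation}
for every $x=(x_H,y)$ with $y$ typical. It is nonempty, because it contains
$(\Pi v,\ w_H\cdot x_H-w_0)$. A minimal face of it is an affine subspace defined
by linearly independent tight constraints. Up to sign, these have rows $(\Pi y,1)$
and right sides of absolute value at most $2L^2\sigma$. Complete these rows to a
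basis of $V\times\R$ using vectors from among $(\Pi\mathbf e_j,0)$ and $(0,1)$,
and give the added equations right side zero. The resulting square system has a
unique solution, and this solution lies in the face.

Every row has norm at most $2L^2$. Since $\Lambda\subseteq\Z^N$, every row also
belongs to $\Lambda^*\times\Z$, where $\Lambda^*$ is the dual lattice of $\Lambda$
in $V$. In orthonormal coordinates the determinant therefore has absolute value at
least $1/\det\Lambda$. By Hadamard's inequality, each column of the inverse matrix
has norm at most $(2L^2)^r\det\Lambda$. Lemma \ref{lem:structure} now gives
\[
\|(\omega,\omega_0)\|_2\le(r+1)(2L^2)^{r+1}\sigma\det\Lambda\le2^{O(\lambda)} .
\]

Set $u(x_H)=(\omega_0,\ \omega+v^\perp)$. Its norm is at most $K=2^{C\lambda}$ for
a suitable absolute constant $C$, and $|H|\le(t-1)L<k$. By \eqref{eq:lp} and
\eqref{eq:scale}, typical points contribute at most $\eta$ to $\E(1-fP)_+$. Since
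$\|P\|_2\le K\le L^{CL}$, Cauchy--Schwarz and \eqref{eq:typical} bound the
contribution of the remaining points by
\[
(1+K)\sqrt{2(L+1)}\,e^{-L^3/4}\le\eta .
\]
The total is at most $2\eta\le\epsilon/4$. \qed

\subsection{Proof of Corollary \ref{cor:chow}}\label{sec:cor}
Take $P$ from Theorem \ref{thm:margin}. As in Chow's original argument, every $g$
with values in $[-1,1]$ satisfies $f-g=f\,|f-g|$. Therefore
\begin{equation}\label{eq:hinge}
\E[(f-g)P]=\E|f-g|-\E\big[|f-g|(1-fP)\big]\ge\E|f-g|-\epsilon/2 .
\end{equation}
Since $\deg P\le k$ and $\|P\|_2\le K$, this gives
$\delta_k(\epsilon)\ge\epsilon/(2K)$.

For the other direction let $n=L-4$, so that $2^{-n}>\epsilon$, and take $f$ from
Theorem \ref{thm:weight}. If $\deg P\le k$ and $\|P\|_2\le1$, then
$\|P\|_\infty\le2^{n/2}$, and so $\min_xf(x)P(x)\le2^{n/2}/W$. By the minimax
theorem there is a distribution $\mu$ on the cube such that, for every such $P$,
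\begin{equation}\label{eq:dual}
\E_\mu[fP]\le2^{n/2}/W .
\end{equation}
Put $g(x)=f(x)(1-\mu(x))$. Then $g$ takes values in $[-1,1]$, and
\[
\E|f-g|=2^{-n}>\epsilon,\qquad\Chow_k(f,g)\le2^{-n/2}/W\le1/W .
\]
Statements (i)--(iii) follow by substituting the values of $K$ and $W$, using
monotonicity in $k$ when $k>L^2$. \qed

\end{document}
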